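\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fil}{\mathfrak{F}}
\newcommand{\VB}{V_{\max}}
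\newcommand{\OV}{\overline{V}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\TO}{\widetilde{\mathcal{O}}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\DDE}{\dim_{\mathrm{DE}}}
\newcommand{\DBE}{\dim_{\mathrm{BEE}}}
\newcommand{\alg}{\texttt{ROHM}}
\newcommand{\doris}{\texttt{DORIS}}
\newcommand{\pe}{\texttt{OptLSPE}}

\title{Retrospective Optimistic Hyperpolicy Mixing:\\ No-Regret Learning in Markov Games against Unrestricted Adaptive Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single agent that plays an unknown Markov game with general function approximation, sees the opponent's policy after every episode, and competes with the best policy of a class $\Pi$ in hindsight. Against an adaptive opponent, the best known regret bound \citep{zhan} grows with the size of the opponent's policy class $\Pi'$. It is vacuous for an unrestricted opponent on a large state space. We remove this dependence without adding any assumption. Our algorithm, \underline{R}etrospective \underline{O}ptimistic \underline{H}yperpolicy \underline{M}ixing (\alg), has regret $\TO(H\VB\sqrt{Kd\log\N\log|\Pi|})$ over $K$ episodes of length $H$. Here $\VB$ bounds the values, $d$ is the Bellman Evaluation Eluder dimension, and $\N$ is a covering number of the value class. \alg{} re-evaluates each revealed policy on doubling windows of later episodes and applies every correction to the policy distribution that originally faced that policy. We also prove a lower bound which shows that the product $Kd\log\N\log|\Pi|$ is optimal up to powers of $\log K$. In particular, adaptive opponents are strictly harder than oblivious ones, but the cost of adaptivity stops growing once $\log|\Pi'|$ reaches $\log\N\log|\Pi|$.
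\end{abstract}

\section{Introduction}

An agent in a multi-agent environment rarely controls the other agents, and it usually does not know how they represent or update their policies. A natural goal is to do nearly as well as the best fixed policy in hindsight, whatever the others do. In Markov games this is statistically intractable if the agent sees only their actions. It becomes tractable in tabular games if their policies are revealed after each episode \citep{liu22}.

\citet{zhan} carried this positive result over to general function approximation. We call the controlled agent the \emph{player}, with policy class $\Pi$, and treat the others as one \emph{opponent}, with policy class $\Pi'$. Under realizability and generalized completeness, their Theorem~2 bounds the regret of their algorithm \doris{} against an adaptive opponent by
\begin{align}\label{eq:doris}
\TO\Big(H\VB\sqrt{Kd\,\big(\log\N+\log|\Pi|+\log|\Pi'|\big)}\Big)
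\end{align}
with high probability. Here $d$ is the Bellman Evaluation Eluder (BEE) dimension and $\N$ is a covering number of the value class. Their Theorem~1 drops the term $\log|\Pi'|$ when the opponent is oblivious. To our knowledge, \eqref{eq:doris} is still the best bound for this problem.

The term $\log|\Pi'|$ is a serious restriction, because the player does not choose $\Pi'$. If the opponent may use any Markov policy, the logarithm of its covering number grows at least linearly in the number of states. Then \eqref{eq:doris} gives nothing on an infinite state space, even for a linear game of constant dimension. The term arises because an adaptive opponent can fit its policy to the very samples on which the player will evaluate it. \citet{zhan} note that \doris{} cannot avoid this dependence in general. This leaves the following question.

\begin{center}
\textbf{\textit{With general function approximation, is $\sqrt K$ regret possible against an adaptive opponent whose policy class is arbitrarily large, and what does adaptivity cost?}}
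\end{center}

We answer both parts. A policy cannot be fitted to samples drawn after it was chosen, so we evaluate it on those samples. Waiting for them delays the feedback, and the standard analysis with one fixed waiting time gives only $K^{3/4}$ regret. We recover $\sqrt K$ by using all dyadic waiting times together.

\paragraph{Our Contributions.}
First, we prove that \alg{} has regret
\begin{align}\label{eq:new}
\TO\Big(H\VB\sqrt{Kd\,\log\N\,\log|\Pi|}\Big)
\end{align}
against every adaptive opponent (Theorem~\ref{thm:upper}). The assumptions are those behind \eqref{eq:doris}, with the restriction on the size of $\Pi'$ deleted. Second, we show that no algorithm can improve the product in \eqref{eq:new} by more than powers of $\log K$ (Theorem~\ref{thm:lower}). In the parameter range of that theorem, the smaller of \eqref{eq:doris} and \eqref{eq:new} is the minimax regret of two-step games whenever $\log|\Pi'|$ is the dominant term in \eqref{eq:doris} (Corollary~\ref{cor:minimax}). Third, we obtain $\sqrt K$ regret against all adaptive Markov opponents in linear games. We also obtain a self-play guarantee in which no agent pays for the size of the other agents' policy classes.

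\subsection{Notations}
We write $[k]=\{1,\dots,k\}$, $(x)_+=\max\{x,0\}$ and $\langle p,g\rangle=\sum_{\mu\in\Pi}p(\mu)g(\mu)$. Operations on functions are pointwise, and $\log$ is the natural logarithm. The symbol $\BO$ hides absolute constants. Unless stated otherwise, $\TO$ and $\widetilde\Theta$ also hide powers of $\log(KH/\delta)$. As usual, all events that we consider are assumed measurable.

\subsection{Related works}

\paragraph{Learning against an adversarial opponent.}
The bound of \citet{liu22} for revealed policies does not depend on $\Pi'$, but it estimates the transition kernel and is polynomial in the number of states. \citet{foster} give further hardness results when policies are hidden. Other works compete with the Nash value or an empirical version of it \citep{tian,jinyu,liu26}, or bound policy regret against opponents with structured responses \citep{nguyen}. These benchmarks differ from ours. The closest work is \citet{zhan}. We take from it the setting, the BEE dimension, the use of a distribution over policies, and the evaluation routine \pe, which builds on \citet{jin21}.

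\paragraph{Evaluation on later episodes.}
In self-play, \citet{wang} evaluate policies on fresh episodes during which the other agents keep their policies fixed. An adversary need not cooperate in this way. \citet{kulkarni} estimate the action values of the current policy from future episodes while continuing to update, as though feedback were delayed. They obtain $\sqrt K$ regret in tabular and linear adversarial MDPs by a resampling procedure. The idea of delaying feedback on purpose is thus already present in their work. Our estimates come from general confidence sets and remain biased after any fixed delay, which is why we refine them at every scale.

\paragraph{Delayed and evolving feedback.}
\citet{weinberger} handle a fixed delay by interleaving copies of an online algorithm. Our update couples such schemes for different delays by mixing past posteriors, a device of \citet{bousquet}. Writing an estimate as a sum of corrections of decreasing size is familiar from chaining and multilevel Monte Carlo \citep{giles}. \citet{baron} study losses whose observed values are revised over time. When an estimate of age $k$ has bias $k^{-1/2}$, their full-information bound is of order $K^{3/4}$. That bound also requires accuracy for all experts, whereas we only have accuracy on average over the policies played.

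\section{Preliminaries}

\subsection{General-Sum Markov Games}
The game has state space $\SC$, horizon $H$ and a fixed initial state $s_1$. At step $h$ the player picks $a_h\in\A$, and the opponent simultaneously picks $b_h\in\B$. Write $x_h=(s_h,a_h,b_h)$. The player earns $r_h(x_h)\ge0$, and the next state is drawn from $P_h(\cdot|x_h)$. Both $r$ and $P$ are unknown. The opponent's own rewards play no role until Section~\ref{sec:self}.

Policies are Markov and may be randomized. For policies $\mu$ of the player and $\nu$ of the opponent, $V_h^{\mu\times\nu}$ and $Q_h^{\mu\times\nu}$ are the player's value and action-value functions. They take values in $[0,\VB]$. For a function $f_h$ on $\SC\times\A\times\B$, let $f_h(s,\mu,\nu)=\E_{a\sim\mu_h(s),b\sim\nu_h(s)}f_h(s,a,b)$. The Bellman operator is
\[
(\T_h^{\mu,\nu}f_{h+1})(x)=r_h(x)+\E_{s'\sim P_h(\cdot|x)}f_{h+1}(s',\mu,\nu).
\]

\subsection{Decentralized Policy Learning}
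In episode $t\in[K]$ the player draws $\mu^t$ from a distribution $p^t$ on $\Pi$, called its \emph{hyperpolicy}. The opponent chooses $\nu^t\in\Pi'$ without seeing this draw. Its choice may be randomized and may depend on the true game, on the player's algorithm and on all earlier episodes. The player then observes the trajectory $\D_t=(x_h^t,r_h^t,s_{h+1}^t)_{h\in[H]}$ and the policy $\nu^t$. We write $\D_{t:k}$ for the data of episodes $t,\dots,k$.

Let $\Fil_t$ be generated by the first $t-1$ episodes and, if $t\le K$, by $\nu^t$. Thus $p^t$ and $\nu^t$ are $\Fil_t$-measurable, and $\mu^t$ has law $p^t$ given $\Fil_t$.

\begin{definition}[Regret]
With $g_t(\mu)=V_1^{\mu\times\nu^t}(s_1)$, let
\[
\reg(K)=\max_{\mu\in\Pi}\sum_{t=1}^K\big(g_t(\mu)-g_t(\mu^t)\big).
\]
\end{definition}

\subsection{Function Approximation}
The player has classes $\FC=\prod_{h}\FC_h$ and $\GC=\prod_h\GC_h$ of functions from $\SC\times\A\times\B$ to $[0,\VB]$, with $\FC_{H+1}=\{0\}$. Let $\N$ be the least integer such that each $\FC_h\cup\GC_h$ contains a $(\VB/K)$-cover of itself, in the supremum norm, of size at most $\N$. This is no larger than the covering number of $\FC\cup\GC$ used by \citet{zhan}.

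\begin{definition}[Distributional Eluder dimension, \citealp{jin21}]\label{def:de}
Let $\Phi$ be a class of functions and $\Q$ a family of distributions. Then $\DDE(\Phi,\Q,\eps)$ is the largest $k$ for which there exist $\eps'\ge\eps$, $\rho_1,\dots,\rho_k\in\Q$ and $\phi_1,\dots,\phi_k\in\Phi$ with
\[
\sum_{l<i}(\E_{\rho_l}\phi_i)^2\le(\eps')^2<(\E_{\rho_i}\phi_i)^2\qquad\text{for all }i\in[k].
\]
\end{definition}

\begin{definition}[BEE dimension, \citealp{zhan}]\label{def:bee}
Let $\Phi_h=\{f_h-\T_h^{\mu,\nu}f_{h+1}:f\in\FC,\mu\in\Pi,\nu\in\Pi'\}$. Let $\Q_h^1$ consist of the laws of $x_h$ under pairs in $\Pi\times\Pi'$, and let $\Q_h^2$ consist of all point masses. Then
\[
\DBE(\FC,\eps,\Pi,\Pi')=\min_{o\in\{1,2\}}\max_{h\in[H]}\DDE(\Phi_h,\Q_h^o,\eps).
\]
\end{definition}

\section{Algorithm: \alg}

Let $J=\lfloor\log_2K\rfloor$ and $L=J+1$. The index $j$ always ranges over $\{0,\dots,J\}$. Define the weights $\gamma_j=2^{-j}/\sum_{i=0}^J2^{-i}$. Algorithm~\ref{alg:main} has three components.

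\begin{itemize}
\item \textbf{Optimistic evaluation on later data.} For a dataset $\D$, define the loss and the confidence set
\begin{align*}
\LC_{\D,h}^{\mu,\nu}(\xi,\zeta)&=\sum_{(x_h,r_h,s_{h+1})\in\D}\big(\xi(x_h)-r_h-\zeta(s_{h+1},\mu,\nu)\big)^2,\\
\CS_\D(\mu,\nu)&=\Big\{f\in\FC:\LC_{\D,h}^{\mu,\nu}(f_h,f_{h+1})\le\inf_{\xi\in\GC_h}\LC_{\D,h}^{\mu,\nu}(\xi,f_{h+1})+\beta\ \ \forall h\Big\}.
\end{align*}
The routine $\pe(\mu,\nu,\D)$ of \citet{zhan} returns the supremum of $f_1(s_1,\mu,\nu)$ over $f\in\CS_\D(\mu,\nu)$. We let it return $0$ if the set is empty. We apply it to $\nu^t$ on the $2^j$ episodes that start at $t$, once for each $j$.

\item \textbf{Corrections.} A longer window may lower the current upper estimate of $g_t(\mu)$. The decrease $c_{t,j}(\mu)$ is treated as a loss of episode $t$ that becomes known after $2^j$ episodes.

\item \textbf{Mixing past hyperpolicies.} This loss is used for one Hedge step that starts from the old hyperpolicy $p^t$. The step size is $2^j\eta$, and the exponent is clipped at $1$. The result enters $p^{t+2^j}$ with weight $\gamma_j$.
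\end{itemize}

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: step size $\eta$, confidence radius $\beta$.
\State Let $q^{t,j}$ be uniform on $\Pi$ for $t\le0$, and let $U_{t,-1}\equiv\VB$ for $t\ge1$.
\For{$k=1,\dots,K$}
\State $p^k\gets\sum_{j}\gamma_j\,q^{k-2^j,j}$.
\State Draw $\mu^k\sim p^k$, play the episode, and observe $\D_k$ and $\nu^k$.
\For{each $j$ with $t:=k+1-2^j\ge1$}
\State $\OV_{t,j}(\mu)\gets\pe(\mu,\nu^t,\D_{t:k})$ for all $\mu\in\Pi$.
\State $U_{t,j}\gets\min\{U_{t,j-1},\OV_{t,j}\}$ and $c_{t,j}\gets U_{t,j-1}-U_{t,j}$.
\State $y_{t,j}\gets\min\{2^j\eta\,c_{t,j},1\}$.
\State $q^{t,j}(\mu)\gets p^t(\mu)e^{-y_{t,j}(\mu)}/\langle p^t,e^{-y_{t,j}}\rangle$ for all $\mu\in\Pi$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Information and computation.}
\alg{} uses the same observations as \doris{} and never accesses $\Pi'$. It calls \pe{} at most $L$ times as often. Like \doris, it enumerates $\Pi$, so our guarantees concern sample efficiency only.

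\section{Theoretical Guarantees}

\subsection{Decentralized Policy Learning Regret}
We keep two of the three assumptions of \citet[Theorem~2]{zhan}. The third, that $\Pi'$ is finite, is not needed.

\begin{assumption}[Finite player's class]\label{ass:finite}
$|\Pi|<\infty$.
\end{assumption}

\begin{assumption}[Realizability and generalized completeness]\label{ass:complete}
For all $h\in[H]$, $\mu\in\Pi$ and $\nu\in\Pi'$, we have $Q_h^{\mu\times\nu}\in\FC_h$ and $\T_h^{\mu,\nu}\FC_{h+1}\subseteq\GC_h$.
\end{assumption}

For $\delta\in(0,1]$, put
\[
\iota=\log(4HK^2\N^2/\delta)+22,\qquad\lambda=\log(8|\Pi|/\delta).
\]

\begin{theorem}[Regret against an unrestricted adaptive opponent]\label{thm:upper}
Suppose that Assumptions~\ref{ass:finite} and~\ref{ass:complete} hold, and let $d\ge1$ be an upper bound on $\DBE(\FC,\VB/\sqrt K,\Pi,\Pi')$. Run \alg{} with $\beta=\VB^2\iota$ and $\eta=(H\VB)^{-1}\sqrt{\lambda/(KLd\iota)}$. Against every adaptive opponent, with probability at least $1-\delta$,
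\[
\reg(K)\le23\,H\VB\,L^{3/2}\sqrt{Kd\,\iota\,\lambda}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. When $\VB\ge1$, the dimension above is at most the one in \eqref{eq:doris}, which is taken at scale $1/\sqrt K$.

In the standard examples the bounds on $d$ and $\N$ do not depend on $\Pi'$ either. Consider a linear Markov game of dimension $d_{\mathrm{lin}}$ with rewards in $[0,1]$, normalized as in \citet[Appendix~B.2]{zhan}. Their Appendices~B.2 and~C.1 show that the linear class satisfies Assumption~\ref{ass:complete} for all Markov policies. They also show that $d$ and $\log\N$ are at most $d_{\mathrm{lin}}$ times logarithmic factors. Substituting into Theorem~\ref{thm:upper} gives the following.

\begin{corollary}[Linear Markov games]
In a linear Markov game with any state space, \alg{} has regret $\TO(d_{\mathrm{lin}}H^2\sqrt{K\log|\Pi|})$ with probability at least $1-\delta$ against an opponent that chooses adaptively among all Markov policies. Here $\TO$ also hides powers of $\log d_{\mathrm{lin}}$.
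\end{corollary}

\paragraph{Intuitions on the regret bound.}
Keep only the dependence on $K$. A single window of length $k$ costs $\sqrt{kK}$ for the delay and $K/\sqrt k$ for the estimation error, and these balance at $K^{3/4}$. In \alg{} the loss with delay $2^j$ is only a correction, whose root mean square size is about $2^{-j/2}$. It therefore costs $2^{-j/2}\sqrt{2^jK}=\sqrt K$. The mixing rule ensures that the costs of the $L$ scales add, with no cross terms.

\subsection{Lower Bound}
Theorem~\ref{thm:upper} contains the product $\log\N\log|\Pi|$, whereas the bound for oblivious opponents contains the sum. The next theorem shows that this difference belongs to the problem. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Cost of adaptivity]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d,\ell,m,K$ be positive integers such that
\begin{align}\label{eq:range}
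\log K\le\ell\le d,\qquad m\log^2K\le d,\qquad K\ge2^{16}d\ell m.
\end{align}
Then there are classes $\FC=\GC$, $\Pi$ and $\Pi'$ with
\[
\log|\FC|\le C\ell,\qquad\log|\Pi|\le m\log K,\qquad\log|\Pi'|\le C\ell m,
\]
and a finite family of games with $H=2$ and $\VB=1$, such that the following hold.
\begin{enumerate}
\item[(a)] Every game in the family satisfies Assumption~\ref{ass:complete} and $\DBE(\FC,1/\sqrt K,\Pi,\Pi')\le Cd$.
\item[(b)] For every algorithm, even one that knows the family and all the classes, some game in the family and some adaptive opponent give $\E[\reg(K)]\ge\frac12\sqrt{Kd\ell m}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Assume \eqref{eq:range} and let $m'\ge\ell+m$. Consider all problems with $H=2$ and $\VB=1$ that satisfy Assumption~\ref{ass:complete}, have BEE dimension at most $Cd$ at scale $1/\sqrt K$, and obey
\[
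\log|\FC\cup\GC|\le C\ell,\qquad\log|\Pi|\le m\log K,\qquad\log|\Pi'|\le Cm'.
\]
Their minimax expected regret against adaptive opponents is $\widetilde\Theta\big(\sqrt{Kd\min\{m',\ell m\}}\big)$.
\end{corollary}

\begin{proof}
For the upper bound, take $\delta=1/K$. Use \doris{} and \eqref{eq:doris} if $m'\le\ell m$, and use \alg{} otherwise. For the lower bound, apply Theorem~\ref{thm:lower} with $m_0=\min\{m,\lfloor m'/\ell\rfloor\}$ in place of $m$. This choice satisfies $\frac12\min\{m',\ell m\}\le\ell m_0\le m'$.
\end{proof}

\paragraph{Comparison with existing works.}
Up to logarithmic factors, Theorem~\ref{thm:upper} improves on \eqref{eq:doris} when $\log|\Pi'|$ exceeds $\log\N\log|\Pi|$, and the improvement is unbounded as $\Pi'$ grows. Below this threshold \eqref{eq:doris} is the smaller bound. Corollary~\ref{cor:minimax} shows that, within its range, no algorithm can improve on \eqref{eq:doris} there.

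Theorem~\ref{thm:lower} also separates the two kinds of opponent. Take $\ell=d$ and $m=\lfloor d/\log^2K\rfloor$. On the resulting games \doris{} has regret $\TO(d\sqrt K)$ against oblivious opponents. Adaptive opponents force regret $\Omega(d^{3/2}\sqrt K/\log K)$ on every algorithm.

\subsection{Self-Play Sample Complexity}\label{sec:self}
Now let there be $n$ agents, where agent $i$ has its own reward and classes $\Pi_i,\FC_i,\GC_i$. A distribution on $\prod_i\Pi_i$ is an $\eps$-approximate coarse correlated equilibrium (CCE) if no agent $i$ gains more than $\eps$ by switching to a fixed policy in $\Pi_i$.

\begin{corollary}
Suppose that the hypotheses of Theorem~\ref{thm:upper} hold for each agent $i$, with opponent class $\prod_{i'\ne i}\Pi_{i'}$. Let every agent run \alg{} independently with failure probability $\delta/n$, and let $d_i,\iota_i,\lambda_i$ be its parameters. If
\[
K\ge23^2H^2\VB^2L^3\max_i\{d_i\iota_i\lambda_i\}/\eps^2,
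\]
then with probability at least $1-\delta$ the uniform distribution on the $K$ joint policies played is an $\eps$-approximate CCE.
\end{corollary}

\begin{proof}
For each agent, the other agents form an adaptive opponent. Its largest gain from switching equals its regret divided by $K$. Apply Theorem~\ref{thm:upper} and take a union bound over the agents.
\end{proof}

In Corollary~1 of \citet{zhan}, $d_i$ is multiplied by $\log\N_i+\sum_{i'}\log|\Pi_{i'}|$. Here it is multiplied by $\log\N_i\log|\Pi_i|$. Apart from its possible effect on $d_i$ and $\N_i$, the number of agents now enters only logarithmically.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Dividing the rewards and the function classes by $\VB$, we may assume $\VB=1$. Put $\Gamma=H^2d\iota L$, so that $\beta=\iota$ and $\eta=\sqrt{\lambda/(\Gamma K)}$.

The estimate $\OV_{t,j}$ is computed exactly for $1\le t\le K_j:=K+1-2^j$. Let $j(t)$ be the largest $j$ with $t\le K_j$, and let $U_t=U_{t,j(t)}$ be the final estimate of $g_t$. If $\mu^*$ is a best policy in hindsight, then
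\begin{align}\label{eq:decomp}
\reg(K)=\underbrace{\sum_{t}\big(g_t(\mu^*)-\langle p^t,U_t\rangle\big)}_{\text{(I)}}
+\underbrace{\sum_{t}\langle p^t,U_t-g_t\rangle}_{\text{(II)}}
+\underbrace{\sum_{t}\big(\langle p^t,g_t\rangle-g_t(\mu^t)\big)}_{\text{(III)}}.
\end{align}
Step~1 controls the confidence sets, Step~2 bounds (II), and Step~3 bounds (I) and (III). The four lemmas below are proved in Appendix~\ref{app:lemmas}.

\subsection{Step 1: Prove Optimism on Most Windows}
For a function $w$, let
\[
\|w\|_{k,h}^2=\sum_{\mu\in\Pi}p^k(\mu)\,\E_{\mu\times\nu^k}[w(x_h)^2].
\]
For $t\le K_j$, let $\CS_{t,j}(\mu)$ be the confidence set used to compute $\OV_{t,j}(\mu)$. Set $Z_{t,j}(\mu)=0$ if both
\begin{align}
&Q^{\mu\times\nu^t}\in\CS_{t,j}(\mu),\label{eq:gooda}\\
&\sum_{k=t}^{t+2^j-1}\big\|f_h-\T_h^{\mu,\nu^t}f_{h+1}\big\|_{k,h}^2\le6\iota\quad\text{for all }f\in\CS_{t,j}(\mu),\ h\in[H],\label{eq:goodb}
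\end{align}
and set $Z_{t,j}(\mu)=1$ otherwise. By \eqref{eq:gooda}, $Z_{t,j}(\mu)=0$ implies $\OV_{t,j}(\mu)\ge g_t(\mu)$. Since the window starts after $\nu^t$ is chosen, the next lemma needs no union bound over $\Pi'$.

\begin{lemma}\label{lem:conc}
For all $j$, $t\le K_j$ and $\mu\in\Pi$, the variable $Z_{t,j}(\mu)$ is $\Fil_{t+2^j}$-measurable and satisfies $\E[Z_{t,j}(\mu)\mid\Fil_t]\le\delta/(4K^2)$.
\end{lemma}

The radius $\beta$ does not contain $\log|\Pi|$ either, so optimism may fail for $\mu^*$. We bound how often this happens.

\begin{lemma}\label{lem:fail}
With probability at least $1-\delta/2$,
\begin{align}\label{eq:fail}
\sum_j\sum_{t\le K_j}\langle p^t,Z_{t,j}\rangle\le1
\qquad\text{and}\qquad
\max_{\mu\in\Pi}\sum_j2^{-j}\sum_{t\le K_j}Z_{t,j}(\mu)\le L\lambda.
\end{align}
\end{lemma}

We work on the event \eqref{eq:fail} when bounding (I) and (II).

\subsection{Step 2: Bound Estimation Error}
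Let $e_{t,j}=(\OV_{t,j}-g_t)_+\in[0,1]$. The opponent may never repeat $\nu^t$, so later episodes may say little about episode $t$. An eluder argument run backwards in time shows that this is rare.

\begin{lemma}\label{lem:error}
On every run and for every $j$,
\[
\sum_{t\le K_j}\big\langle p^t,(1-Z_{t,j})e_{t,j}^2\big\rangle\le14\,\Gamma K\,2^{-j}.
\]
\end{lemma}

Together with \eqref{eq:fail} and $2^j\le K$, this gives
\begin{align}\label{eq:S}
S_j:=\sum_{t\le K_j}\langle p^t,e_{t,j}^2\rangle\le15\,\Gamma K\,2^{-j}.
\end{align}
At most $2^j$ episodes have $j(t)=j$, because $K_j-K_{j+1}=2^j$ for $j<J$ and $K_J\le2^J$. Since $U_t-g_t\le e_{t,j(t)}$, the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:II}
\text{(II)}\le\sum_j\sqrt{2^jS_j}\le4L\sqrt{\Gamma K}.
\end{align}

The corrections are small as well. For $j\ge1$ we have $c_{t,j}\le(\OV_{t,j-1}-\OV_{t,j})_+$, which is at most $e_{t,j-1}$ wherever $Z_{t,j}=0$. As $c_{t,j}\in[0,1]$, it follows that $c_{t,j}^2\le e_{t,j-1}^2+Z_{t,j}$. Hence $\sum_{t\le K_j}\langle p^t,c_{t,j}^2\rangle\le S_{j-1}+1$, and \eqref{eq:S} gives
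\begin{align}\label{eq:corr}
2^j\sum_{t\le K_j}\langle p^t,c_{t,j}^2\rangle\le31\,\Gamma K.
\end{align}
This also holds for $j=0$, where the left side is at most $K$.

\subsection{Step 3: Bound the Regret}
The mixing rule charges each correction only for its own delay.

\begin{lemma}\label{lem:hedge}
On every run and for every $\mu\in\Pi$,
\[
\sum_j\sum_{t\le K_j}\Big(\langle p^t,c_{t,j}\rangle-\frac{y_{t,j}(\mu)}{2^j\eta}\Big)
\le\frac{L\log|\Pi|}{\eta}+\frac\eta2\sum_j2^j\sum_{t\le K_j}\langle p^t,c_{t,j}^2\rangle.
\]
\end{lemma}

We relate the left side to (I). The corrections telescope: $\sum_{j\le j(t)}c_{t,j}=1-U_t$.

Next fix $t$ and $\mu$, and let $u_j=\max\{U_{t,j}(\mu),g_t(\mu)\}$. This sequence is nonincreasing, starts from $u_{-1}=1$, and never falls below $g_t(\mu)$. There are two cases.
\begin{itemize}
\item If $Z_{t,j}(\mu)=0$, then either $c_{t,j}(\mu)=0$ or $U_{t,j}(\mu)=\OV_{t,j}(\mu)\ge g_t(\mu)$. Either way, $y_{t,j}(\mu)/(2^j\eta)\le c_{t,j}(\mu)=u_{j-1}-u_j$.
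\item If $Z_{t,j}(\mu)=1$, then clipping gives $y_{t,j}(\mu)/(2^j\eta)\le1/(2^j\eta)$.
\end{itemize}
Therefore
\[
\sum_{j\le j(t)}\frac{y_{t,j}(\mu)}{2^j\eta}\le1-g_t(\mu)+\frac1\eta\sum_{j\le j(t)}2^{-j}Z_{t,j}(\mu).
\]
Take $\mu=\mu^*$ and sum over $t$. By \eqref{eq:fail}, the left side of Lemma~\ref{lem:hedge} is at least $\text{(I)}-L\lambda/\eta$. With \eqref{eq:corr}, we obtain
\begin{align}\label{eq:I}
\text{(I)}\le\frac{2L\lambda}{\eta}+\frac{31}{2}\eta L\Gamma K=\frac{35}{2}L\sqrt{\Gamma K\lambda}.
\end{align}

Finally, (III) is a sum of martingale differences, each of which lies conditionally in an interval of length $1$. By the Azuma--Hoeffding inequality, $\text{(III)}\le\sqrt{K\lambda}$ with probability at least $1-\delta/2$. Inserting this bound, \eqref{eq:II} and \eqref{eq:I} into \eqref{eq:decomp} gives $\reg(K)\le23L\sqrt{\Gamma K\lambda}$ with probability at least $1-\delta$. \qed

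\section{Conclusion}
When policies are revealed, $\sqrt K$ regret with general function approximation needs no bound on the size of an adaptive opponent's policy class. Compared with an oblivious opponent, the cost is that $\log\N+\log|\Pi|$ becomes $\log\N\log|\Pi|$, and this cost is necessary. Our lower bound uses $H=2$ and the range \eqref{eq:range}. We have not determined the optimal dependence on the horizon, the optimal power of $\log K$, or the exact rate for special models such as linear games.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1).

\bibitem[Bar-On and Mansour(2024)]{baron}
Bar-On, Y. and Mansour, Y. (2024). Non-stochastic bandits with evolving observations. arXiv:2405.16843.

\bibitem[Bousquet and Warmuth(2002)]{bousquet}
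Bousquet, O. and Warmuth, M.~K. (2002). Tracking a small set of experts by mixing past posteriors. \emph{Journal of Machine Learning Research}, 3.

\bibitem[Dwork et~al.(2015)]{dwork}
Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In \emph{STOC}.

\bibitem[Foster et~al.(2023)]{foster}
Foster, D.~J., Golowich, N., and Kakade, S.~M. (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287.

\bibitem[Giles(2008)]{giles}
Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3).

\bibitem[Jin et~al.(2021a)]{jin21}
Jin, C., Liu, Q., and Miryoosefi, S. (2021a). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In \emph{NeurIPS}.

\bibitem[Jin et~al.(2021b)]{jinyu}
Jin, C., Liu, Q., and Yu, T. (2021b). The power of exploiter: Provable multi-agent RL in large state spaces. arXiv:2106.03352.

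\bibitem[Kulkarni et~al.(2026)]{kulkarni}
Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. (2026). Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.

\bibitem[Liu et~al.(2026)]{liu26}
Liu, J., Luo, H., Ratliff, L.~J., and Zhang, Z. (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

\bibitem[Liu et~al.(2022)]{liu22}
Liu, Q., Wang, Y., and Jin, C. (2022). Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. In \emph{ICML}. arXiv:2203.06803.

\bibitem[Nguyen-Tang and Arora(2025)]{nguyen}
Nguyen-Tang, T. and Arora, R. (2025). Policy-regret minimization in Markov games with function approximation. In \emph{ICML}.

\bibitem[Russo and Van~Roy(2013)]{russo}
Russo, D. and Van~Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}.

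\bibitem[Tian et~al.(2021)]{tian}
Tian, Y., Wang, Y., Yu, T., and Sra, S. (2021). Online learning in unknown Markov games. In \emph{ICML}.

\bibitem[Wang et~al.(2023)]{wang}
Wang, Y., Liu, Q., Bai, Y., and Jin, C. (2023). Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606.

\bibitem[Weinberger and Ordentlich(2002)]{weinberger}
Weinberger, M.~J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7).

\bibitem[Wyner(1975)]{wyner}
Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21(2).

\bibitem[Zhan et~al.(2022)]{zhan}
Zhan, W., Lee, J.~D., and Yang, Z. (2022). Decentralized optimistic hyperpolicy mirror descent: Provably no-regret learning in Markov games. arXiv:2206.01588.

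\end{thebibliography}

\appendix

\section{Proofs of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}
The variable $Z_{t,j}(\mu)$ is determined by the first $t+2^j-1$ episodes, which gives measurability. The rest is the usual least-squares argument \citep{jin21,zhan}, carried out conditionally on $\Fil_t$.

Given $\Fil_t$, the policy $\nu=\nu^t$ is fixed. Write $\T=\T_h^{\mu,\nu}$, and let $\LC$ be the step-$h$ loss on the window $I=\{t,\dots,t+2^j-1\}$. Fix $h$, $\xi\in\FC_h\cup\GC_h$ and $\zeta\in\FC_{h+1}$. Let $w=\xi-\T\zeta$. Since $\T\zeta\in\GC_h$, we have $|w|\le1$. For $k\in I$ put
\[
\varepsilon_k=r_h^k+\zeta(s_{h+1}^k,\mu,\nu)-(\T\zeta)(x_h^k),\qquad X_k=w(x_h^k)^2-2w(x_h^k)\varepsilon_k.
\]
Then $\LC(\xi,\zeta)-\LC(\T\zeta,\zeta)=\sum_{k\in I}X_k$. Given $\Fil_k$ and $x_h^k$, the variable $\varepsilon_k$ has mean zero and lies in an interval of length $1$. Hoeffding's lemma gives
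\[
\E[e^{-X_k}\mid\Fil_k,x_h^k]\le e^{-w(x_h^k)^2/2}\le1-w(x_h^k)^2/3.
\]
Averaging over $\mu^k$ and $x_h^k$ gives $\E[e^{-X_k}\mid\Fil_k]\le\exp(-\|w\|_{k,h}^2/3)$. Thus $\exp\big(\sum_{k\in I}(\|w\|_{k,h}^2/3-X_k)\big)$ has mean at most $1$ given $\Fil_t$. By Markov's inequality,
\begin{align}\label{eq:single}
\sum_{k\in I}\Big(\tfrac13\|w\|_{k,h}^2-X_k\Big)\le\log(4HK^2\N^2/\delta),
\end{align}
except with conditional probability $\delta/(4HK^2\N^2)$.

The class $\FC_h\cup\GC_h$ contains a $(1/K)$-cover of size at most $\N$. The class $\FC_{h+1}$ contains a $(2/K)$-cover of size at most $\N$: choose one of its elements from each covering ball that meets it. By a union bound, \eqref{eq:single} holds for all $h$ and all pairs from these covers, except with conditional probability $\delta/(4K^2)$.

Replacing an arbitrary pair $(\xi,\zeta)$ by its representative changes $w$ by at most $3/K$ and $\varepsilon_k$ by at most $4/K$. So each summand in \eqref{eq:single} changes by at most $(2+6+14)/K=22/K$. On the same event, for all $h$, $\xi$ and $\zeta$,
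\begin{align}\label{eq:uniform}
\LC(\xi,\zeta)-\LC(\T\zeta,\zeta)\ge\frac13\sum_{k\in I}\|\xi-\T\zeta\|_{k,h}^2-\iota.
\end{align}

First take $\zeta=Q_{h+1}^{\mu\times\nu}$, for which $\T\zeta=Q_h^{\mu\times\nu}$, and let $\xi$ range over $\GC_h$. Since $\beta=\iota$, this proves \eqref{eq:gooda}. Next let $f\in\CS_{t,j}(\mu)$ and take $(\xi,\zeta)=(f_h,f_{h+1})$. Since $\T f_{h+1}\in\GC_h$, the left side of \eqref{eq:uniform} is at most $\iota$. This proves \eqref{eq:goodb}. \qed

\subsection{Proof of Lemma~\ref{lem:fail}}
Since $p^t$ is $\Fil_t$-measurable and $L\le K$, Lemma~\ref{lem:conc} shows that the first sum in \eqref{eq:fail} has mean at most $\delta/4$. So it exceeds $1$ with probability at most $\delta/4$.

Fix $\mu$. For a residue $r$ modulo $2^j$, let $Y_{j,r}$ be the sum of $Z_{t,j}(\mu)$ over those $t\le K_j$ with $t\equiv r$. The windows in this sum are disjoint. Conditioning successively and using Lemma~\ref{lem:conc}, we get
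\[
\E e^{Y_{j,r}}\le\Big(1+\frac{(e-1)\delta}{4K^2}\Big)^K\le2.
\]
The variable $Y=L^{-1}\sum_j2^{-j}\sum_rY_{j,r}$ is a convex combination of the $Y_{j,r}$. Hence $\E e^Y\le2$, and $\PP(Y>\lambda)\le2e^{-\lambda}=\delta/(4|\Pi|)$. A union bound over $\mu$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:error}}
We need the following form of the pigeonhole argument of \citet{russo} and \citet{jin21}.

\begin{lemma}\label{lem:eluder}
Let the functions in $\Phi$ be bounded by $1$ in absolute value, and suppose $\DDE(\Phi,\Q,K^{-1/2})\le d$. Let $k\le K$. If $\phi_1,\dots,\phi_k\in\Phi$ and $\rho_1,\dots,\rho_k\in\Q$ satisfy $\sum_{l<i}(\E_{\rho_l}\phi_i)^2\le B$ for all $i$, then
\[
\sum_{i=1}^k(\E_{\rho_i}\phi_i)^2\le1+d(B\log K+1).
\]
\end{lemma}

\begin{proof}
Fix $u\ge1/K$ and start with $\lfloor B/u\rfloor+1$ empty lists. Go through the indices $i$ with $(\E_{\rho_i}\phi_i)^2>u$ in increasing order. Append each one to a list whose current members $l$ satisfy $\sum_l(\E_{\rho_l}\phi_i)^2\le u$. Such a list exists, because the total over all lists is at most $B$.

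Every list satisfies Definition~\ref{def:de} with $\eps'=\sqrt u$, so it has at most $d$ members. Hence at most $d(B/u+1)$ indices have $(\E_{\rho_i}\phi_i)^2>u$. Integrate the number of such indices over $u\in[0,1]$, using the trivial bound $K$ for $u<1/K$.
\end{proof}

Fix a complete run of the algorithm, a level $j$ and a number $\omega>0$. For each $t\le K_j$ and each $\mu$ with $Z_{t,j}(\mu)=0$, choose $f\in\CS_{t,j}(\mu)$ with $f_1(s_1,\mu,\nu^t)\ge\OV_{t,j}(\mu)-\omega$. Put $\phi_h^{t,\mu}=f_h-\T_h^{\mu,\nu^t}f_{h+1}\in\Phi_h$. Telescoping over $h$ gives
\[
f_1(s_1,\mu,\nu^t)-g_t(\mu)=\sum_h\E_{\mu\times\nu^t}\phi_h^{t,\mu}(x_h).
\]
By the Cauchy--Schwarz inequality, $(e_{t,j}(\mu)-\omega)_+^2\le H\sum_h\big(\E_{\mu\times\nu^t}\phi_h^{t,\mu}(x_h)\big)^2$.

Split $[K_j]$ into $\lceil K_j/2^j\rceil\le K/2^j$ intervals of length at most $2^j$. We claim that for each such interval $I$ and each $h$,
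\begin{align}\label{eq:block}
\sum_{t\in I}\ \sum_{\mu:Z_{t,j}(\mu)=0}p^t(\mu)\big(\E_{\mu\times\nu^t}\phi_h^{t,\mu}(x_h)\big)^2\le14\,d\iota L.
\end{align}
Summing over $I$ and $h$ and letting $\omega\to0$ then proves the lemma.

To prove \eqref{eq:block}, keep the run fixed and introduce new random variables, whose expectation we denote by $\widetilde\E$. Let $o$ attain the minimum in Definition~\ref{def:bee}. Independently for each $t\in I$, draw $\widetilde\mu_t\sim p^t$ and define $\rho_t\in\Q_h^o$ as follows. If $o=1$, it is the law of $x_h$ under $\widetilde\mu_t\times\nu^t$. If $o=2$, it is the point mass at a sample from that law.

Call $t$ \emph{active} if $Z_{t,j}(\widetilde\mu_t)=0$, and in that case write $\phi_t=\phi_h^{t,\widetilde\mu_t}$. For either value of $o$, Jensen's inequality gives two facts:
\begin{itemize}
\item the left side of \eqref{eq:block} is at most $\widetilde\E\sum_{t\text{ active}}(\E_{\rho_t}\phi_t)^2$;
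\item every fixed function $\phi$ satisfies $\widetilde\E(\E_{\rho_k}\phi)^2\le\|\phi\|_{k,h}^2$.
\end{itemize}

For an active $t$, let $B_t=\sum_{k\in I,\,k>t}(\E_{\rho_k}\phi_t)^2$. Given $\widetilde\mu_t$, its summands are independent and lie in $[0,1]$. Every index $k$ in this sum belongs to the window $\{t,\dots,t+2^j-1\}$. So by \eqref{eq:goodb} the conditional mean of $B_t$ is at most $6\iota$, and that of $e^{B_t}$ is at most $e^{6(e-1)\iota}\le e^{12\iota}$. Therefore $B_t>13\iota$ has conditional probability at most $e^{-\iota}\le1/K$. The active indices with $B_t>13\iota$ thus contribute at most $1$ in expectation.

List the remaining active indices in \emph{decreasing} order. They satisfy the hypothesis of Lemma~\ref{lem:eluder} with $B=13\iota$. Hence the left side of \eqref{eq:block} is at most $2+d(13\iota\log K+1)$. This is at most $14d\iota L$, because $\log K\le L$ and $\iota\ge22$. \qed

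\subsection{Proof of Lemma~\ref{lem:hedge}}
Define $p^{K+1}$ by the same rule as the other hyperpolicies. Fix $\mu$ and put $\psi_t=-\log p^t(\mu)\in[0,\infty)$. By convexity, $\psi_k\le-\sum_j\gamma_j\log q^{k-2^j,j}(\mu)$.

Sum this over $k=1,\dots,K+1$. For each $j$, the first $2^j$ distributions that occur are uniform, so
\[
\sum_{k=1}^{K+1}\psi_k\le\sum_j\gamma_j\Big(2^j\log|\Pi|+\sum_{t=1}^{K_j}\big[\psi_t+y_{t,j}(\mu)+\log\langle p^t,e^{-y_{t,j}}\rangle\big]\Big).
\]
Since $\psi_t\ge0$ and $\sum_j\gamma_j=1$, the terms $\psi_t$ on the right add up to at most the left side. Cancelling them and using $\gamma_j\propto2^{-j}$ gives
\begin{align}\label{eq:mix}
0\le L\log|\Pi|+\sum_j2^{-j}\sum_{t\le K_j}\big[y_{t,j}(\mu)+\log\langle p^t,e^{-y_{t,j}}\rangle\big].
\end{align}

For all $z\ge0$ we have $e^{-\min\{z,1\}}-1\le-z+z^2/2$. For $z\le1$ this is Taylor's bound. For $z>1$ it holds because $e^{-1}-1<-1/2\le-z+z^2/2$. Together with $\log u\le u-1$, this yields
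\[
\log\langle p^t,e^{-y_{t,j}}\rangle\le-2^j\eta\langle p^t,c_{t,j}\rangle+\tfrac12\,4^j\eta^2\langle p^t,c_{t,j}^2\rangle.
\]
Substitute this into \eqref{eq:mix} and divide by $\eta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The game contains many independent bandit problems, which we call channels. The opponent's policy selects the channel that pays. In each of $m$ phases the opponent selects a channel about which the past data happen to be uninformative, so the player has to start learning again. Choosing a question after seeing the sample is the central difficulty of adaptive data analysis \citep{dwork}. We also use the soft covering idea of \citet{wyner} and the change of measure of \citet{auer}.

The proof has five steps:
\begin{itemize}
\item construct the games;
\item bound their BEE dimension;
\item show that a single channel is hard to learn;
\item construct the opponent;
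\item add up the regret over the phases.
\end{itemize}

Notation in this appendix is local. Set
\[
n=\lfloor K/m\rfloor,\quad M=2^{16}d\ell,\quad\kappa=\sqrt{\ell/n},\quad\eps=16\sqrt d\,\kappa,
\]
\[
T=Me^{4\ell},\quad N=\lceil4K^2T^2\rceil,\quad\alpha=\frac{e^{-18m\ell}}{MN},\quad R=\lceil4K^2/\alpha\rceil.
\]
By \eqref{eq:range}, we have $M\le n$, $mM\le K$ and $16\kappa\le\eps\le1/16$. Moreover, $\log N=\BO(\ell)$ and $\log R=\BO(m\ell)$.

\paragraph{Step 1: Construct the games.}
Let $\A=[M]^m$ and $\Theta=[m]\times[M]\times[N]$. Given signs $\sigma_\theta(a)\in\{-1,1\}$, define for $\theta=(i,u,y)\in\Theta$
\[
f_\theta(a)=\tfrac12+\eps\,\one\{a_i=u\}+\kappa\,\sigma_\theta(a)\in[\tfrac14,\tfrac34].
\]

We need two properties of the signs. For the first, put $v=\lceil32\log|\A|\rceil$ and $D=1024d+\lceil64\log|\Theta|\rceil$. Given a set of $D$ actions, call two distinct indices \emph{close} if their signs differ on at most $D/4$ of these actions.

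For the second, a \emph{transcript} is a sequence $\tau=(a^l,z^l)_{l\le k}$ in $\A\times\{0,1\}$ with $0\le k<n$. Define
\[
\Lambda^0_\theta(\tau)=\prod_{l\le k}\big(1+2\kappa\sigma_\theta(a^l)(2z^l-1)\big),\qquad
A_{i,u}(\tau)=\frac1N\sum_{y=1}^N\min\{\Lambda^0_{(i,u,y)}(\tau),T\}.
\]

\begin{lemma}\label{lem:signs}
The signs can be chosen so that:
\begin{enumerate}
\item[(i)] for every set of $D$ actions, fewer than $2v$ indices are close to some other index;
\item[(ii)] $A_{i,u}(\tau)\le A_{i,1}(\tau)+1$ for all $i$, $u$ and $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the signs independently and uniformly. If (i) fails, then for some set of $D$ actions the graph of close pairs has at least $2v$ non-isolated vertices. It therefore contains a forest with $v$ edges.

Fix a set of $D$ actions and a forest with $v$ edges. The products $\sigma_\theta(a)\sigma_{\theta'}(a)$, over its edges $\{\theta,\theta'\}$ and over these actions, are independent uniform signs. By Hoeffding's inequality, all its edges are close with probability at most $e^{-vD/8}$. So (i) fails with probability at most
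\[
|\A|^D|\Theta|^{2v}e^{-vD/8}\le e^{-vD/16}<1/2.
\]

For fixed $(i,u,\tau)$, the difference $A_{i,u}(\tau)-A_{i,1}(\tau)$ is an average of $N$ independent centered variables in $[-T,T]$. It exceeds $1$ with probability at most $e^{-N/(2T^2)}\le e^{-2K^2}$. There are at most $K(2|\A|)^n\le K(2K)^K\le e^{K^2}$ such triples. So (ii) also fails with probability less than $1/2$.
\end{proof}

Fix such signs. A \emph{channel} is a pair $(i,r)\in[m]\times[R]$. A game in our family is specified by one index $\theta_{i,r}\in\{i\}\times[M]\times[N]$ for each channel. Its states are the bit vectors $z\in\{0,1\}^{[m]\times[R]}$, the initial state is $0$, and $\B=\{0,1\}$.
\begin{itemize}
\item At step $1$ the reward is $0$. If the player chooses $a$, the next state has independent coordinates $z_{i,r}\sim\mathrm{Bernoulli}(f_{\theta_{i,r}}(a))$, whatever the current state and the opponent's action.
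\item At step $2$ the reward is the opponent's action $b$, and the game ends in state $0$.
\end{itemize}
The class $\Pi$ contains, for each $a\in\A$, the policy that always plays $a$. The class $\Pi'$ contains, for each channel, the policy $\nu_{i,r}$ that plays $0$ at step $1$ and $z_{i,r}$ at step $2$. Finally, let
\[
\FC_1=\{(s,a,b)\mapsto f_\theta(a):\theta\in\Theta\},\qquad\FC_2=\{(s,a,b)\mapsto b\},\qquad\GC=\FC.
\]
These classes are the same for all games in the family, and they have the sizes stated in the theorem. Against $\nu_{i,r}$, every $\mu$ has $Q_2=\T_20=b$ and $Q_1=\T_1Q_2=f_{\theta_{i,r}}$. So Assumption~\ref{ass:complete} holds.

\paragraph{Step 2: Bound the BEE dimension.}
We use point masses. We have $\Phi_2=\{0\}$, and every element of $\Phi_1$ has the form $f_\theta-f_{\theta'}$. Consider a sequence as in Definition~\ref{def:de} of length $D+D'$, where $D'\ge1$. It gives $\eps'\ge K^{-1/2}$, actions $a^k$ and functions $w_k=f_{\theta_k}-f_{\theta_k'}$ with
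\begin{align}\label{eq:indep}
\sum_{l<k}w_k(a^l)^2\le(\eps')^2<w_k(a^k)^2\qquad\text{for all }k.
\end{align}
This forces the actions $a^k$ to be distinct and the functions $w_k$ to be distinct and nonzero. It also gives $\eps'\le\eps+2\kappa\le2\eps$.

Wherever the signs of $\theta_k$ and $\theta_k'$ differ, $|w_k|\ge\min\{2\kappa,\eps-2\kappa\}=2\kappa$. So for $k>D$ these signs differ on at most $\eps^2/\kappa^2=256d\le D/4$ of the actions $a^1,\dots,a^D$. By Lemma~\ref{lem:signs}(i), the set $\Theta'=\{\theta_k,\theta_k':k>D\}$ has fewer than $2v$ elements. In particular, $D'\le4v^2$.

Let $\varphi_k=(f_\theta(a^k))_{\theta\in\Theta'}\in[0,1]^{\Theta'}$ and
\[
\Sigma_k=\tfrac12(\eps')^2I+\sum_{D<l<k}\varphi_l\varphi_l^\top.
\]
For $k>D$, let $\chi_k$ be the difference of the coordinate vectors of $\theta_k$ and $\theta_k'$. Then $w_k(a^l)=\chi_k^\top\varphi_l$ and $\|\chi_k\|_2^2=2$. By \eqref{eq:indep}, $\chi_k^\top\Sigma_k\chi_k\le2(\eps')^2$ and $(\chi_k^\top\varphi_k)^2>(\eps')^2$. The Cauchy--Schwarz inequality gives $\varphi_k^\top\Sigma_k^{-1}\varphi_k\ge1/2$, so $\det\Sigma_{k+1}\ge\frac32\det\Sigma_k$.

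Every diagonal entry of $\Sigma_{D+D'+1}$ is at most $(\eps')^2/2+D'$. Hadamard's inequality therefore gives
\[
(3/2)^{D'}\le(1+2D'K)^{2v}\le(1+8v^2K)^{2v}.
\]
Since $v=\BO(m\log K)$ and $m\le K$, we get $D'=\BO(m\log^2K)=\BO(d)$. Also $D=\BO(d+\ell)=\BO(d)$. This proves part (a).

\paragraph{Step 3: Show that a single channel is hard.}
\begin{lemma}\label{lem:bandit}
Fix $i$ and a set $W\subset[M]$ of size $M/2$. Let $\theta=(i,u,y)$ be uniform on $\{i\}\times W\times[N]$. A possibly randomized strategy, which does not know $\theta$, chooses $a^1,\dots,a^n$ in turn and observes $z^k\sim\mathrm{Bernoulli}(f_\theta(a^k))$ after choosing $a^k$. Then $X=|\{k:a_i^k=u\}|$ satisfies $\E X\le n/2$.
\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic. Let $\PP$ be the joint law of $\theta$ and the observations. Let $\PP^0$ be the same law with the term $\eps\one\{a_i=u\}$ deleted from $f_\theta$. Let $\E^{\mathrm{fair}}$ denote expectation when the observations are fair coins.

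Let $\tau$ be the transcript before round $k$, which determines $a^k$. Under $\PP^0$ and given $\theta$, its density relative to fair coins is $\Lambda_\theta^0(\tau)$. Hence
\[
\PP^0(a_i^k=u)=\frac{2}{MN}\sum_{u'\in W}\sum_{y'=1}^N\E^{\mathrm{fair}}\big[\Lambda^0_{(i,u',y')}(\tau)\one\{a_i^k=u'\}\big].
\]
For every fixed index $\theta'$, we have $\E^{\mathrm{fair}}\Lambda^0_{\theta'}=1$ and $\E^{\mathrm{fair}}(\Lambda^0_{\theta'})^2\le(1+4\kappa^2)^n\le e^{4\ell}$. Using $\Lambda\le\min\{\Lambda,T\}+\Lambda^2/T$ and Lemma~\ref{lem:signs}(ii), we obtain
\[
\PP^0(a_i^k=u)\le\frac2M\E^{\mathrm{fair}}[A_{i,1}(\tau)+1]+\frac{e^{4\ell}}T\le\frac5M.
\]
So $\E^0X\le5n/M$.

Two Bernoulli laws with means in $[1/4,3/4]$ that differ by $\eps$ have relative entropy at most $16\eps^2/3$. The chain rule gives
\[
\mathrm{KL}(\PP^0\|\PP)\le\frac{16\eps^2}3\cdot\frac{5n}M=\frac{80}{3\cdot256}<\frac18.
\]
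By Pinsker's inequality, the two laws are within $1/4$ in total variation. Thus $\E X\le5n/M+n/4\le n/2$.
\end{proof}

\paragraph{Step 4: Construct the opponent.}
Draw the game by choosing all $\theta_{i,r}$ independently and uniformly. The opponent knows these indices and has private independent variables $\xi_{i,r}$, uniform on $[0,1]$. Phase $i\in[m]$ consists of episodes $t_0+1,\dots,t_0+n$, where $t_0=(i-1)n$. Write $a^k$ for the player's action and $z^k$ for the step-$2$ state in episode $k$.

At the start of phase $i$, let $W$ consist of the $M/2$ values that occur least often among $a_i^1,\dots,a_i^{t_0}$, with ties broken in a fixed order. Each of them occurs at most $2mn/M$ times. Put $\Theta_W=\{i\}\times W\times[N]$ and
\[
\Lambda_r(\theta)=\prod_{k\le t_0}\big(1+(2f_\theta(a^k)-1)(2z_{i,r}^k-1)\big).
\]
This is the likelihood under $\theta$ of the past bits of channel $(i,r)$, relative to fair coins. Call $r$ \emph{quiet} if $\Lambda_r(\theta)\ge\alpha$ for all $\theta\in\Theta_W$. Call $r$ \emph{accepted} if
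\[
r\text{ is quiet},\qquad\theta_{i,r}\in\Theta_W,\qquad\xi_{i,r}\le\alpha/\Lambda_r(\theta_{i,r}).
\]
Let $r_i$ be the smallest accepted index, or $1$ if there is none. The opponent plays $\nu_{i,r_i}$ throughout phase $i$. In the $K-mn$ episodes after the last phase, it keeps its last policy.

\begin{lemma}\label{lem:accept}
In each phase, some index is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
Realize the bits as $z_{i,r}^k=\one\{\omega_{i,r}^k\le f_{\theta_{i,r}}(a^k)\}$, with independent variables $\omega_{i,r}^k$ uniform on $[0,1]$. First replace the player's actions by an arbitrary fixed sequence in $\A^{t_0}$. Then $W$ is fixed, and the acceptance events are independent across $r$.

Every $\theta\in\Theta_W$ satisfies
\[
\sum_{k\le t_0}\big(f_\theta(a^k)-\tfrac12\big)^2\le2mn\kappa^2+2\eps^2\cdot\frac{2mn}M=2m\ell+\frac m{64}\le3m\ell.
\]
Since $(1-4x^2)^{-1}\le e^{6x^2}$ for $|x|\le1/4$, it follows that
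\[
\E^{\mathrm{fair}}\big[1/\Lambda_r(\theta)\big]=\prod_{k\le t_0}\Big(1-4\big(f_\theta(a^k)-\tfrac12\big)^2\Big)^{-1}\le e^{18m\ell}.
\]
By Markov's inequality and a union bound, under fair coins $r$ fails to be quiet with probability at most $|\Theta_W|\,\alpha e^{18m\ell}=1/2$. Therefore
\[
\PP(r\text{ is accepted})=\frac1{MN}\sum_{\theta\in\Theta_W}\E^{\mathrm{fair}}\Big[\Lambda_r(\theta)\,\one\{r\text{ is quiet}\}\,\frac{\alpha}{\Lambda_r(\theta)}\Big]\ge\frac\alpha4.
\]
For the fixed sequence, no index is accepted with probability at most $e^{-R\alpha/4}\le e^{-K^2}$.

There are at most $|\A|^K\le e^{Kd}\le e^{K^2/2}$ action sequences. So with probability at least $1-e^{-K^2/2}$ every sequence has an accepted index, including the sequence that the player actually chose.
\end{proof}

\paragraph{Step 5: Bound the regret.}
Fix a phase $i$. Condition on the first $t_0$ episodes, on the player's randomness so far, and on all pairs $(\theta_{i',r},\xi_{i',r})$ with $i'\ne i$. This determines $W$, the functions $\Lambda_r$ and the set of quiet indices.

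The earlier choices of both agents depend on the channels $(i,r)$ only through their observed bits. So the likelihood factorizes, and the pairs $(\theta_{i,r},\xi_{i,r})$ for $r\in[R]$ are conditionally independent. The conditional law of $\theta_{i,r}$ is proportional to $\Lambda_r(\cdot)$, and $\xi_{i,r}$ is still uniform and independent of $\theta_{i,r}$.

Now condition also on the event that a given $r$ is the smallest accepted index, and on the pairs of all channels other than $(i,r)$. The law of $\theta_{i,r}$ becomes proportional to
\[
\Lambda_r(\theta)\cdot\one\{\theta\in\Theta_W\}\cdot\frac{\alpha}{\Lambda_r(\theta)},
\]
where quietness ensures that the last factor is at most $1$ on $\Theta_W$. So $\theta_{i,r}$ is uniform on $\Theta_W$.

During the phase, the revealed policy is the constant $\nu_{i,r}$. The reward and the opponent's action at step $2$ both equal $z_{i,r}^k$. All other coordinates of the state can be simulated from the variables we conditioned on. The player is therefore a strategy of the kind in Lemma~\ref{lem:bandit}.

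Let $u_i$ be the second coordinate of $\theta_{i,r_i}$, and call an episode $k$ of phase $i$ a \emph{miss} if $a_i^k\ne u_i$. By Lemmas~\ref{lem:bandit} and~\ref{lem:accept}, each phase has at least $n/4$ misses in expectation.

Compare the player with the policy in $\Pi$ that always plays $(u_1,\dots,u_m)$. In every episode this policy has value at least $\frac12+\eps-\kappa$. The player's value is at most $\frac12+\eps+\kappa$ in every episode, and at most $\frac12+\kappa$ in a miss. Since $K\le\frac32mn$ and $\kappa\le\eps/16$,
\[
\E[\reg(K)]\ge\frac{\eps mn}4-2\kappa K\ge\frac{\eps mn}{16}=m\sqrt{nd\ell}\ge\frac12\sqrt{Kd\ell m}.
\]
This bound holds on average over the indices $(\theta_{i,r})$. It therefore holds for at least one choice of them, which proves part (b). \qed

\end{document}
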